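# AN ALGORITHM FOR BILEVEL PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a variational inequality posed on the solution set of another one, when both operators are observed with random errors. In $\mathbb R^n$ we assume that the operators are continuous, that each is pseudomonotone with respect to the solution set of its own problem, and that the bilevel solution set is nonempty and bounded. We give an algorithm, with one sample of each operator and one projection per iteration, whose distance to the bilevel solution set tends to zero almost surely. The samples need a locally bounded superlinear moment of known form and a bias that vanishes at a known rate. The result extends to separable Hilbert spaces if both operators are bounded on bounded sets, the upper one is strongly monotone and the lower one satisfies a weak closedness condition. For unbiased noise, we characterize the families of integrable tail bounds under which some method solves all these problems, and show that the algorithm handles each such family.

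**Keywords** Bilevel variational inequality · Pseudomonotonicity · Tikhonov regularization · Stochastic approximation · Heavy-tailed noise

**Mathematics Subject Classification (2020)** 65K15 · 90C33 · 62L20

## 1 Introduction

Equilibria in mechanics, economics and game theory are commonly described by variational inequalities (VIs); see the monographs [11, 15]. Such a model often has many solutions, and a second criterion is then used to select one. Often, too, its operator is an expectation that can only be sampled.

Let $C$ be a nonempty closed convex subset of a real separable Hilbert space $H$, and let $F,G:C\to H$. The subject of this paper is the bilevel problem

$$\text{Find } x^*\in S \text{ such that } \langle G(x^*),w-x^*\rangle\ge 0\quad\forall w\in S, \tag{1.1}$$

where $S$ is the solution set of the lower problem VI$(C,F)$:

$$\text{Find } x\in C \text{ such that } \langle F(x),w-x\rangle\ge 0\quad\forall w\in C. \tag{1.2}$$

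We write $S^*$ for the solution set of (1.1). If $S$ is closed and convex and $G(x)=x-x^g$, then (1.1) asks for the point $P_S(x^g)$ of $S$ nearest to $x^g$.

Dinh and Muu [9, Theorem 3.1] solved this nearest point problem in $\mathbb R^n$ for a continuous $F$ that is pseudomonotone with respect to $S\neq\emptyset$. Their algorithm combines an Armijo linesearch with cutting halfspaces. It needs exact values of $F$, since an erroneous cut may remove the solution. Errors are also a difficulty for the problem itself, because $P_S(x^g)$ does not depend continuously on $F$. For $C=[0,1]$, $x^g=0$ and $F(x)=a(x-1)$, it equals $0$ when $a=0$ and $1$ when $a>0$.

Related results fall into three groups.

- With exact data, pseudomonotone lower problems have been treated for strongly monotone Lipschitz $G$ and Lipschitz or uniformly continuous $F$ [1, 20, 21]. Cutting methods also find some solution of a nonmonotone problem that has a Minty solution [8].
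- Merely monotone upper operators are allowed in [4, 10, 14], where $F$ is monotone as well. Boţ et al. [4] obtain rates and weak convergence of weighted averages, with exact data and under an Attouch–Czarnecki type condition. The papers [10, 14] give complexity bounds for finite sums and for stochastic operators, respectively.
- With sampled data of finite variance, almost sure convergence to the least norm solution is known for monotone problems [6, 16]. The methods of [13, 22] allow a pseudomonotone Lipschitz operator and use batches of samples, but they do not select a solution.

We know of no earlier method that finds $P_S(x^g)$ from noisy samples under the hypotheses of [9].

The usual tool for selection is Tikhonov regularization, which replaces $F$ by $F+\varepsilon G$. Tam, Yao and Yen [19] observed that this can destroy pseudomonotonicity. We show in Example 3.1 that the corresponding iterative method can indeed fail, even with exact data. Our algorithm repairs it by coupling the iterate to two running averages of itself, one for each level. We prove two theorems.

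Theorem 3.1 states that $\operatorname{dist}(x^k,S^*)\to0$ almost surely. In $\mathbb R^n$, we impose the hypotheses of [9] at both levels and require $S^*$ to be bounded. No Lipschitz condition, growth condition or error bound is used, and the noise may have infinite variance as long as it satisfies the moment and bias condition (N) below. Exact data and $G(x)=x-x^g$ give the conclusion of [9, Theorem 3.1], now without linesearch or cuts. In infinite dimensions we also need strong monotonicity of $G$, boundedness of both operators on bounded sets, and a closedness condition on $F$. We do not claim a rate of convergence.

Theorem 3.2 shows that the moment condition is the right one for unbiased noise described by a family of integrable tail bounds. If any method solves the one-dimensional example above for the whole family, even just in probability, then our algorithm solves all the problems of Theorem 3.1 almost surely for that family. No method works for all integrable noise.

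Several ingredients are borrowed. Coupling to an auxiliary average is used by You and Mallada [23] to stabilize saddle flows, and a related average appears in Malitsky's golden ratio algorithm [17]. Clipping of samples [12], expanding truncations [5] and separation of time scales [3] are established tools. The necessity proof uses rare large values to hide a change of mean. This idea goes back to Bahadur and Savage [2], and Dembo and Peres [7] showed that first moments and higher moments behave differently in testing hypotheses about a mean.

## 2 Preliminaries

We write $P_C$ for the metric projection onto $C$, which is nonexpansive, and $\rightharpoonup$ for weak convergence.

**Definition 2.1** Let $D\subseteq H$. An operator $\Phi:D\to H$ is called

(a) strongly monotone if $\langle\Phi(x)-\Phi(w),x-w\rangle\ge\gamma\|x-w\|^2$ for some $\gamma>0$ and all $x,w\in D$, and monotone if this holds with $\gamma=0$;

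(b) pseudomonotone on $D$ with respect to $A\subseteq D$ if
$$\langle\Phi(w),x-w\rangle\ge0\ \Longrightarrow\ \langle\Phi(x),x-w\rangle\ge0\qquad\forall x\in D,\ w\in A;$$

(c) pseudomonotone on $D$ if (b) holds with $A=D$.

Our assumptions on the lower problem are the following.

(A1) $F$ is continuous and bounded on bounded subsets of $C$.

(A2) $S\ne\emptyset$ and $F$ is pseudomonotone on $C$ with respect to $S$, that is, $\langle F(x),x-w\rangle\ge0$ for all $x\in C$, $w\in S$.

(A3) A point $\bar x\in C$ belongs to $S$ whenever, for each $w\in C$, there are $z^j\in C$ with $z^j\rightharpoonup\bar x$ and $\limsup_j\langle F(z^j),z^j-w\rangle\le0$.

The first lemma is Minty's classical characterization (cf. [9, Lemmas 2.2 and 2.3]).

**Lemma 2.1** *Under* (A1) *and* (A2), $S=\{x\in C:\langle F(w),w-x\rangle\ge0\ \forall w\in C\}$. *In particular, $S$ is closed and convex.*

*Proof* One inclusion is (A2). If $x$ belongs to the right-hand side and $w\in C$, then $\langle F(x+t(w-x)),w-x\rangle\ge0$ for $0<t\le1$. Let $t\to0$. □

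**Lemma 2.2** *Under* (A1) *and* (A2), *each of the following conditions implies* (A3):

(i) $\dim H<\infty$;

(ii) *$F$ is monotone;*

(iii) *$F$ extends to a continuous pseudomonotone operator on $H$, and $F(z)=0$ whenever $z^j\in C$, $z^j\rightharpoonup z$ and $F(z^j)\to0$.*

The last requirement in (iii) holds if $F$ is sequentially weakly continuous.

*Proof* Let $\bar x$, $w$ and $z^j$ be as in (A3). In case (i), continuity gives $\langle F(\bar x),\bar x-w\rangle\le0$, as required. In the other cases it suffices, by Lemma 2.1, to show that $\langle F(w),w-\bar x\rangle\ge0$. In case (ii) this follows from $\langle F(w),z^j-w\rangle\le\langle F(z^j),z^j-w\rangle$.

In case (iii) we may assume $F(\bar x)\ne0$, since otherwise $\bar x\in S$. Then $\liminf_j\|F(z^j)\|>0$, so
$$w^j:=w+\max\{0,\langle F(z^j),z^j-w\rangle\}\,\frac{F(z^j)}{\|F(z^j)\|^2}\to w.$$
Since $\langle F(z^j),w^j-z^j\rangle\ge0$, pseudomonotonicity gives $\langle F(w^j),w^j-z^j\rangle\ge0$. Pass to the limit. □

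For the upper problem we assume:

(B1) $G$ is continuous and bounded on bounded subsets of $C$.

(B2) $S^*$ is nonempty and bounded, and $G$ is pseudomonotone on $S$ with respect to $S^*$.

(B3) $\dim H<\infty$, or $G$ is strongly monotone on $C$.

If (A1), (A2), (B1) hold and $G$ is strongly monotone, then (B2) is automatic, because a continuous strongly monotone VI on a nonempty closed convex set has exactly one solution [15, Chap. III].

**Lemma 2.3** *Assume* (B1)–(B3). *Let $z^j\in C$ and $z^j\rightharpoonup z\in S$. Then*

(i) $\liminf_j\langle G(z^j),z^j-w^j\rangle\ge0$ *for any points $w^j\in S^*$;*

(ii) *if $\limsup_j\langle G(z^j),z^j-z\rangle\le0$, then $z^j\to z$.*

*Proof* Let $\dim H<\infty$. Then (ii) is trivial. Since $S^*$ is bounded, $\langle G(z^j),z^j-w^j\rangle=\langle G(z),z-w^j\rangle+o(1)$, and (i) follows from (B2).

Let $G$ be strongly monotone. Then $S^*=\{x^*\}$, and the two assertions follow from
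$$\langle G(z^j),z^j-x^*\rangle\ge\langle G(x^*),z^j-x^*\rangle\to\langle G(x^*),z-x^*\rangle\ge0$$
and $\gamma\|z^j-z\|^2\le\langle G(z^j),z^j-z\rangle-\langle G(z),z^j-z\rangle$. □

We turn to the data. Let $\{\mathcal F_k\}$ be a filtration. At an $\mathcal F_k$-measurable point $x^k\in C$, an oracle returns $\mathcal F_{k+1}$-measurable samples $f^k$ of $F(x^k)$ and $g^k$ of $G(x^k)$. A *weight* is a nondecreasing unbounded function $\omega:[0,\infty)\to[1,\infty)$. We fix a weight $\omega$ and a nonincreasing sequence $\delta_k\ge0$ tending to zero, and assume:

(N) For every ball $B$ there is a constant $K$ such that, for all $k$ and almost surely on $\{x^k\in B\}$,
$$\mathbb E\big[\|f^k\|\,\omega(\|f^k\|)\mid\mathcal F_k\big]\le K,\qquad \big\|\mathbb E[f^k\mid\mathcal F_k]-F(x^k)\big\|\le K\delta_k,$$
and the same inequalities hold for $g^k$ and $G$.

The constants $K$ need not be known and may grow arbitrarily fast with $B$. Under (A1) and (B1), exact values satisfy (N) for every weight. We shall use the martingale convergence theorem in the following form.

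**Lemma 2.4** (see [18]) *Let $\zeta^k$ be $\mathcal F_{k+1}$-measurable random vectors in a separable Hilbert space, with $\mathbb E[\zeta^k\mid\mathcal F_k]=0$ and $\sum_k\mathbb E\|\zeta^k\|^2<\infty$. Then $\sum_k\zeta^k$ converges almost surely.*

## 3 The algorithm and its convergence

The algorithm uses deterministic parameters $\lambda_k,\varepsilon_k\in(0,1]$ and $M_k\ge1$ such that

$$\varepsilon_k\downarrow0,\qquad\sum_k\lambda_k\varepsilon_k=\infty,\qquad\sum_k\lambda_k^2M_k^2<\infty,\qquad\frac{\delta_k+1/\omega(M_k)}{\varepsilon_k}\to0. \tag{3.1}$$

We put $\tau_k:=\lambda_k\varepsilon_k$.

**Algorithm 1** Take any $x^1\in C$ and set $y^1=u^1:=x^1$, $r_1:=1$.

Iteration $k$ ($k=1,2,\dots$) consists of three steps.

*Step 1.* Obtain samples $f^k,g^k$ at $x^k$ and clip them:
$$\hat f^k:=\frac{f^k}{\max\{1,\|f^k\|/M_k\}},\qquad\hat g^k:=\frac{g^k}{\max\{1,\|g^k\|/M_k\}}.$$

*Step 2.* Compute
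$$d^k:=(\hat f^k+x^k-y^k)+\varepsilon_k(\hat g^k+x^k-u^k),\qquad\tilde x^{k+1}:=P_C(x^k-\lambda_kd^k).$$

*Step 3.* If $\|\tilde x^{k+1}-x^1\|\le r_k$, set $r_{k+1}:=r_k$ and
$$x^{k+1}:=\tilde x^{k+1},\qquad y^{k+1}:=y^k+\lambda_k(x^k-y^k),\qquad u^{k+1}:=u^k+\tau_k(x^k-u^k).$$
Otherwise *restart*: set $x^{k+1}=y^{k+1}=u^{k+1}:=x^1$ and $r_{k+1}:=2r_k$.

**Remark 3.1** (i) The points $y^k,u^k$ are convex combinations of the points $x^i$ generated since the last restart. Thus $x^k,y^k,u^k$ lie in $C$, within distance $r_k$ of $x^1$. A restart does not reset the counter $k$.

(ii) Conditions (3.1) can always be met. One may take
$$\lambda_k=k^{-3/4},\qquad M_k=k^{1/8},\qquad\varepsilon_k=\min\big\{1,\max\{k^{-1/4},(\delta_k+1/\omega(M_k))^{1/2}\}\big\}.$$

(iii) Unbiased samples with a locally bounded conditional moment of some order $p>1$ satisfy (N) with $\omega(t)=\ln(e+t)$ and $\delta_k=0$. The above $\lambda_k,M_k$ and $\varepsilon_k=(\ln(k+2))^{-1/2}$ then satisfy (3.1), so $p$ need not be known.

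Without the averages, the clipping and the restarts, Algorithm 1 is the iterative Tikhonov method, which is used for monotone problems in [16]. That method does not extend to pseudomonotone problems.

**Example 3.1** Let $C=\mathbb R^2$, $F(x)=e^{-3x_1}(-x_2,x_1)$ and $x^g=(1,0)$. The operator $F$ is a monotone operator multiplied by a positive function, so it is pseudomonotone, and $S=\{0\}$. Let (3.1) hold and consider
$$x^{k+1}=T_k(x^k),\qquad T_k(x):=x-\lambda_k\big(F(x)+\varepsilon_k(x-x^g)\big).$$
We claim that $x^k\not\to0$ for Lebesgue almost every starting point.

Let $m$ be the measure with density $e^{3x_1}$ and let $B=\{\|x\|\le1/4\}$. For large $k$, the map $T_k$ is injective on $B$. Since $\operatorname{div}F=-3F_1$, the logarithm of its Jacobian with respect to $m$ satisfies, on $B$ and for a constant $c$,
$$3(T_k(x)-x)_1+\ln\det DT_k(x)=\tau_k(1-3x_1)+O(\lambda_k^2)\ge\tau_k/4-c\lambda_k^2.$$
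Let $E_n$ be the set of $x\in B$ such that $T_k\circ\dots\circ T_n(x)\in B$ for all $k\ge n$. For large $n$ and all $k\ge n$,
$$m(B)\ge m(E_n)\exp\sum_{i=n}^k(\tau_i/4-c\lambda_i^2),$$
so $E_n$ is a null set. Each function $\det DT_k$ is analytic and equals $(1-\tau_k)^2+\lambda_k^2>0$ at the origin. Hence it vanishes only on a null set, and preimages of null sets under $T_k$ are null. If $x^k\to0$, then $x^n\in E_n$ for all large $n$. The claim follows.

We now analyze Algorithm 1. In Lemmas 3.1–3.5 we assume (A1)–(A3), (B1)–(B3), (N) and (3.1). Let $B_R$ be the closed ball of radius $R$ about $x^1$, and put $X^k:=(x^k,y^k,u^k)$,
$$V_k(w):=\tfrac12\big(\|x^k-w\|^2+\|y^k-w\|^2+\|u^k-w\|^2\big),\qquad W_k:=\inf_{w\in S^*}V_k(w).$$
For a set $I$ of indices, write $\lambda(I):=\sum_{k\in I}\lambda_k$ and $\tau(I):=\sum_{k\in I}\tau_k$. These measure time at the lower and upper level, respectively.

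An *$R$-run* is an interval of integers $[a,b)$, possibly empty, such that no iteration $k\in[a,b)$ restarts and $x^k,y^k,u^k\in B_R$ for $a\le k\le b$. A sequence of intervals $I_j=[a_j,b_j)$ is *late* if they are $R$-runs for a common $R$ and $a_j\to\infty$. It is *short* if it is late and $\sup_j\tau(I_j)<\infty$. Both properties pass to subsequences and subintervals.

**Lemma 3.1** *With probability one, for every short sequence $I_j=[a_j,b_j)$ and every bounded sequence $w^j\in C$,*
$$\begin{aligned}V_{b_j}(w^j)-V_{a_j}(w^j)&+\sum_{k\in I_j}\lambda_k\big(\langle F(x^k),x^k-w^j\rangle+\|x^k-y^k\|^2\big)\\&+\sum_{k\in I_j}\tau_k\big(\langle G(x^k),x^k-w^j\rangle+\|x^k-u^k\|^2\big)\le o(1).\end{aligned}\tag{3.2}$$

*Proof* It suffices to consider $R$-runs for a fixed integer $R$. Let $k$ belong to such a run and let $w\in C$. Then $\|d^k\|\le2M_k+4R$, and
$$\begin{aligned}\|x^{k+1}-w\|^2&\le\|x^k-w\|^2-2\lambda_k\langle d^k,x^k-w\rangle+\lambda_k^2\|d^k\|^2,\\\|y^{k+1}-w\|^2&\le\|y^k-w\|^2+2\lambda_k\langle x^k-y^k,y^k-w\rangle+4R^2\lambda_k^2,\\\|u^{k+1}-w\|^2&\le\|u^k-w\|^2+2\tau_k\langle x^k-u^k,u^k-w\rangle+4R^2\lambda_k^2.\end{aligned}$$
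Put $h^k:=\hat f^k+\varepsilon_k\hat g^k$. Adding the three inequalities gives, for a constant $c_R$,
$$V_{k+1}(w)-V_k(w)+\lambda_k\langle h^k,x^k-w\rangle+\lambda_k\|x^k-y^k\|^2+\tau_k\|x^k-u^k\|^2\le c_R\lambda_k^2M_k^2.\tag{3.3}$$

Let $\zeta^k:=h^k-\mathbb E[h^k\mid\mathcal F_k]$, and define $\beta^k$ by
$$h^k=F(x^k)+\varepsilon_kG(x^k)+\beta^k+\zeta^k.$$
We have $\|f^k-\hat f^k\|\le\|f^k\|\,\omega(\|f^k\|)/\omega(M_k)$, and likewise for $g^k$. By (N), almost surely on $\{x^k\in B_R\}$,
$$\|\beta^k\|\le2K\big(\delta_k+1/\omega(M_k)\big)=o(\varepsilon_k).$$
Since $\tau(I_j)$ is bounded, $\sum_{k\in I_j}\lambda_k\langle\beta^k,x^k-w^j\rangle\to0$.

Next, $\|\zeta^k\|\le4M_k$. By Lemma 2.4, the two series
$$\sum_k\lambda_k\zeta^k,\qquad\sum_k\lambda_k\mathbf 1_{\{x^k\in B_R\}}\langle\zeta^k,x^k-x^1\rangle$$
converge almost surely. This event does not depend on $\{I_j\}$ or $\{w^j\}$. On it, writing $x^k-w^j=(x^k-x^1)+(x^1-w^j)$, we get $\sum_{k\in I_j}\lambda_k\langle\zeta^k,x^k-w^j\rangle\to0$. Summing (3.3) over $I_j$ proves (3.2). □

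Until the end of the proof of Theorem 3.1 we fix an outcome for which Lemma 3.1 holds, so the arguments are deterministic. The next lemma will be used once at each level.

**Lemma 3.2** *Let $(t,\Phi,D)$ be either $(\lambda,F,C)$ or $(\tau,G,S)$. Let $\{J_j\}$ be short, with $1\le t(J_j)\le2$, and let $\Gamma_j\subseteq J_j$ satisfy*
$$t(J_j\setminus\Gamma_j)\to0,\qquad\operatorname{diam}\{X^k:k\in\Gamma_j\}\to0.$$
*Then for each $w\in D$ there are indices $k_j\in\Gamma_j$, defined for large $j$, such that $\limsup_j\langle\Phi(x^{k_j}),x^{k_j}-w\rangle\le0$.*

*Proof* Apply (3.2) to the intervals $[\min\Gamma_j,\max\Gamma_j)$ with $w^j=w$. The difference of the two values of $V$ tends to zero by the diameter condition. In the first case, the sum involving $G$ tends to zero, because $\tau(J_j)\le2\max_{k\in J_j}\varepsilon_k\to0$. In the second case, the sum involving $F$ is nonnegative by (A2). In both cases,
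$$\sum_{\min\Gamma_j\le k<\max\Gamma_j}t_k\langle\Phi(x^k),x^k-w\rangle\le o(1).$$
The inner products are uniformly bounded, $t(J_j\setminus\Gamma_j)\to0$ and $t_k\to0$. Hence the same estimate holds for the sum over $\Gamma_j$. Since $t(\Gamma_j)\ge1-o(1)$, we may take for $k_j$ an index that minimizes the inner product over $\Gamma_j$. □

We deduce that the lower problem is nearly solved at most indices.

**Lemma 3.3** *For every short sequence $\{I_j\}$ there are sets $\Gamma_j\subseteq I_j$ such that*

(i) *$\tau(I_j\setminus\Gamma_j)\to0$, and $\|x^k-y^k\|\to0$ uniformly for $k\in\Gamma_j$;*

(ii) *if $k_j\in\Gamma_j$ and $x^{k_j}\rightharpoonup\bar x$ along a subsequence, then $\bar x\in S$.*

*Proof* Let $I_j=[a_j,b_j)$ be $R$-runs. By (3.2) with a fixed $w\in S$, together with (A2) and (B1), there is a constant $L$ such that
$$\sum_{k\in I_j}\lambda_k\|x^k-y^k\|^2\le L\qquad\forall j.$$
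Put $\theta_j:=\sqrt{\varepsilon_{a_j}}$. Split $I_j$ into consecutive blocks $J$ with $1\le\lambda(J)\le2$ and a remainder of $\lambda$-length less than one. To obtain $\Gamma_j$, delete the remainder, every block with $\sum_{k\in J}\lambda_k\|x^k-y^k\|^2>\theta_j$, and every index with $\|x^k-y^k\|^2>\theta_j$. Then
$$\tau(I_j\setminus\Gamma_j)\le\theta_j^2\,\lambda(I_j\setminus\Gamma_j)\le\theta_j^2\,(1+2L/\theta_j+L/\theta_j)\to0,$$
which proves (i).

For (ii), pass to the subsequence and let $J_j$ be the block containing $k_j$. On $J_j$, the point $u^k$ moves by at most $2R\,\tau(J_j)\to0$. By the Cauchy–Schwarz inequality, $y^k$ moves by at most $\sum_{k\in J_j}\lambda_k\|x^k-y^k\|\le\sqrt{2\theta_j}$. The set
$$\Gamma_j':=\{k\in J_j:\|x^k-y^k\|^2\le\sqrt{\theta_j}\}$$
contains $k_j$ and satisfies $\lambda(J_j\setminus\Gamma'_j)\le\sqrt{\theta_j}$ and $\operatorname{diam}\{X^k:k\in\Gamma_j'\}\to0$. For each $w\in C$, Lemma 3.2 gives $l_j\in\Gamma_j'$ with $\limsup_j\langle F(x^{l_j}),x^{l_j}-w\rangle\le0$. Since $x^{l_j}\rightharpoonup\bar x\in C$, assumption (A3) yields $\bar x\in S$. □

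**Lemma 3.4** *For every short sequence $I_j=[a_j,b_j)$,*
$$W_{b_j}+\sum_{k\in I_j}\tau_k\|x^k-u^k\|^2\le W_{a_j}+o(1).$$

*Proof* Choose $w^j\in S^*$ with $V_{a_j}(w^j)\le W_{a_j}+1/j$, and take $\Gamma_j$ from Lemma 3.3. Bounded sequences have weakly convergent subsequences, so Lemmas 3.3(ii) and 2.3(i) give
$$\liminf_j\ \inf_{k\in\Gamma_j}\langle G(x^k),x^k-w^j\rangle\ge0.$$
The inner products are uniformly bounded on $I_j$, the lengths $\tau(I_j)$ are bounded, and $\tau(I_j\setminus\Gamma_j)\to0$. Therefore
$$\liminf_j\sum_{k\in I_j}\tau_k\langle G(x^k),x^k-w^j\rangle\ge0.$$
The assertion now follows from (3.2) and (A2). □

**Lemma 3.5** *If $I_j=[a_j,b_j)$ is late and $\tau(I_j)\to\infty$, then $W_{b_j}\to0$.*

*Proof* We first show that every such sequence satisfies
$$\liminf_j\ \min_{k\in I_j}W_k=0.\tag{3.4}$$
Let $L:=\sup_jW_{a_j}<\infty$ and fix an integer $N$. For large $j$, the interval $I_j$ begins with $N$ consecutive blocks of $\tau$-length between 1 and 2. Their unions form a short sequence. By Lemma 3.4, for large $j$ one of the blocks satisfies $\sum\tau_k\|x^k-u^k\|^2\le(L+1)/N$. Letting $N$ grow and passing to a subsequence, we obtain intervals $J_j\subseteq I_j$ with
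$$1\le\tau(J_j)\le2,\qquad e_j:=\sum_{k\in J_j}\tau_k\|x^k-u^k\|^2\to0.$$

Take the sets $\Gamma_j\subseteq J_j$ of Lemma 3.3 and delete from them the indices with $\|x^k-u^k\|^2>\sqrt{e_j}$. These have $\tau$-length at most $\sqrt{e_j}$, so still $\tau(J_j\setminus\Gamma_j)\to0$. On $J_j$, the point $u^k$ stays within $\sqrt{2e_j}$ of its first value, which we call $v^j$. Together with Lemma 3.3(i), this gives
$$\max_{k\in\Gamma_j}V_k(v^j)\to0.\tag{3.5}$$
In particular, the second case of Lemma 3.2 applies.

Pass to a subsequence with $v^j\rightharpoonup\bar x$. By (3.5), $x^{k_j}\rightharpoonup\bar x$ for any $k_j\in\Gamma_j$, so $\bar x\in S$ by Lemma 3.3(ii). Lemma 3.2 with $w=\bar x$ and Lemma 2.3(ii) show that $x^{k_j}\to\bar x$ for some $k_j\in\Gamma_j$. By (3.5) again, $v^j\to\bar x$ and $\max_{k\in\Gamma_j}V_k(\bar x)\to0$. Now Lemma 3.2 and the continuity of $G$ give $\langle G(\bar x),\bar x-w\rangle\le0$ for every $w\in S$. Thus $\bar x\in S^*$, which proves (3.4).

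Return to the original sequence of $R$-runs and let $\eta>0$. There is an integer $N$ such that every $R$-run $[a,b)$ with $a\ge N$ and $\tau([a,b))\ge N$ contains an index $k$ with $W_k\le\eta$. Otherwise, counterexamples for $N=1,2,\dots$ would form a sequence violating (3.4). For large $j$, the interval $I_j$ has a final subinterval of $\tau$-length between $N$ and $N+1$, and this contains such an index $k_j$. Lemma 3.4, applied to $[k_j,b_j)$, gives $\limsup_jW_{b_j}\le\eta$. □

We can now prove the main result.

**Theorem 3.1** *Assume* (A1)–(A3), (B1)–(B3), (N) *and* (3.1). *Then, with probability one, Algorithm* 1 *restarts only finitely often and*
$$\operatorname{dist}(x^k,S^*)\to0,\qquad\|x^k-y^k\|\to0,\qquad\|x^k-u^k\|\to0.$$
*In particular, if* (1.1) *has a unique solution, all three sequences converge to it in norm almost surely.*

*Proof* Put $\rho:=\sup_{w\in S^*}\|w-x^1\|$ and $R:=3\rho+2$. Suppose that there are infinitely many restarts, and let $a_j$ be the index following the $j$th one. Then $r_k\to\infty$ and $X^{a_j}=(x^1,x^1,x^1)$.

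For large $k$, if $x^k,y^k,u^k\in B_{R-1}$, then
$$\|\tilde x^{k+1}-x^k\|\le\lambda_k(2M_k+4R)\le1,$$
so $\tilde x^{k+1}\in B_R$ and iteration $k$ does not restart. Another restart does occur after $a_j$. Hence, by Remark 3.1(i), for large $j$ there is a first index $b_j>a_j$ with $x^{b_j}\notin B_{R-1}$, and $I_j:=[a_j,b_j)$ is an $R$-run. We have
$$W_{a_j}\le\tfrac32\rho^2,\qquad W_{b_j}\ge\tfrac12(2\rho+1)^2\ge\tfrac32\rho^2+\tfrac12.$$
This contradicts Lemma 3.4 if $\tau(I_j)$ has a bounded subsequence, and Lemma 3.5 otherwise.

Thus there are finitely many restarts. Let $r$ be the final value of $r_k$. Every interval that begins after the last restart is an $r$-run. Since $\sum_k\tau_k=\infty$, we can choose $c_j\to\infty$ so slowly that $\tau([c_j,j))\to\infty$. Lemma 3.5 gives $W_j\to0$, which implies all the assertions. □

**Corollary 3.1** *Let $H=\mathbb R^n$, let $F$ be continuous and pseudomonotone on $C$ with respect to $S\ne\emptyset$, and let $x^g\in\mathbb R^n$. Suppose that the samples $f^k$ satisfy* (N) *and that* (3.1) *holds. Then Algorithm* 1 *with $g^k=x^k-x^g$ converges almost surely to $P_S(x^g)$.*

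*Proof* Assumption (A3) holds by Lemma 2.2(i), and $G(x)=x-x^g$ satisfies (B1)–(B3) with $S^*=\{P_S(x^g)\}$. □

For $f^k=F(x^k)$ the algorithm is deterministic, and we recover the conclusion of [9, Theorem 3.1] under the same assumptions on $F$.

It remains to ask whether another method could tolerate heavier noise. Let $Z$ be a nonnegative integrable random variable. We call an oracle *dominated by $Z$* if its samples are conditionally unbiased and, for every ball $B$, there is $K\ge1$ such that for all $k$, almost surely on $\{x^k\in B\}$,
$$\mathbb P(\|f^k\|>Kt\mid\mathcal F_k)\le\mathbb P(Z>t)\qquad\forall t\ge1,$$
and likewise for $g^k$. A family of such variables $Z$ describes what is known in advance about the tails of the noise.

For an integrable real random variable $\xi$ with $\mathbb E\xi\ge0$, define the test problem TP$(\xi)$ by
$$C=[0,1],\qquad F(x)=(\mathbb E\xi)(x-1),\qquad G(x)=x,\qquad f^k=\xi_k(x^k-1),\qquad g^k=x^k,$$
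where the $\xi_k$ are independent copies of $\xi$. Its solution is $0$ if $\mathbb E\xi=0$, and $1$ otherwise. A *method* chooses each query point, and an estimate $\hat x^k$ after $k$ queries, as measurable functions of the answers already received and of an independent random seed.

**Theorem 3.2** *For any nonempty family $\mathcal Z$ of nonnegative integrable random variables, the following are equivalent:*

(a) *There is a weight $\omega$ such that $\mathbb E[Z\omega(Z)]<\infty$ for every $Z\in\mathcal Z$.*

(b) *For one choice of the parameters of Algorithm* 1, *the conclusion of Theorem* 3.1 *holds for every problem satisfying* (A1)–(A3), (B1)–(B3) *and every oracle dominated by a member of $\mathcal Z$.*

(c) *There is a method whose estimates converge in probability to the solution of every test problem whose oracle is dominated by a member of $\mathcal Z$.*

*Proof* (a) ⇒ (b). Define the weight $\tilde\omega(t):=\omega(\sqrt t)$. Since $\sqrt{Ks}\le\max\{K,s\}$, we have $\tilde\omega(Ks)\le\omega(K)+\omega(s)$. Let the oracle be dominated by $Z\in\mathcal Z$, and put $Z':=\max\{1,Z\}$. On $\{x^k\in B\}$, the conditional law of $\|f^k\|$ is stochastically smaller than the law of $KZ'$. Hence
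$$\mathbb E\big[\|f^k\|\tilde\omega(\|f^k\|)\mid\mathcal F_k\big]\le K\,\mathbb E\big[Z'(\omega(K)+\omega(Z'))\big]<\infty,$$
and likewise for $g^k$. So (N) holds with $\tilde\omega$ and $\delta_k=0$. The corresponding parameters in Remark 3.1(ii) do not depend on $Z$, and Theorem 3.1 applies.

(b) ⇒ (c). The test problems satisfy (A1)–(A3) and (B1)–(B3), so Algorithm 1 is such a method.

(c) ⇒ (a). We regard functions on $(0,1)$, with Lebesgue measure, as random variables. A *rational step function* is a finite rational linear combination of indicators of intervals $(\alpha,\beta]$ with rational endpoints. Let $D_1,D_2,\dots$ list all rational step functions with integral zero. Let $\psi_j$ be the indicator of $(2^{-j},2^{1-j}]$, $j\ge1$.

Each $D_i+\psi_j$ is bounded, so its oracle is dominated by every $Z$. Its mean is positive. By (c), there are integers $1\le\kappa_1<\kappa_2<\cdots$ such that
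$$\mathbb P(\hat x^{\kappa_j}>1/2)\ge3/4\quad\text{on TP}(D_i+\psi_j),\qquad1\le i\le j.\tag{3.6}$$
Put $p_j:=1/(4\kappa_j)$. These numbers depend only on the method. Fix $Z\in\mathcal Z$, and let $Q\ge0$ be a nonincreasing function on $(0,1)$ with the same law as $Z$. We claim that
$$\int_0^{p_j}Q(s)\,ds\le2^{-j}\qquad\text{for all large }j.\tag{3.7}$$

Suppose that the inequality fails for all $j$ in an infinite set $\mathcal J$. For $j\in\mathcal J$, approximate $Q$ from below and multiply by a rational factor less than one. This gives a rational step function $\varphi_j$ and a number $l_j\in(0,p_j)$ with
$$0\le\varphi_j\le Q,\qquad\int_0^1\varphi_j=2^{-j},\qquad\varphi_j=0\ \text{ outside }(l_j,p_j].$$
Each $\psi_j-\varphi_j$ is a rational step function with integral zero. We can therefore choose $j_1<j_2<\cdots$ in $\mathcal J$ recursively so that
$$\sum_{m<n}(\psi_{j_m}-\varphi_{j_m})\in\{D_1,\dots,D_{j_n}\}\quad(n\ge1),\qquad\max\{p_{j_n},2^{1-j_n}\}\le l_{j_{n-1}}\quad(n\ge2).$$
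Define
$$\xi:=\sum_{m\ge1}(\psi_{j_m}-\varphi_{j_m}),\qquad\xi^{(n)}:=\sum_{m<n}(\psi_{j_m}-\varphi_{j_m})+\psi_{j_n}.$$
At each point, at most one $\psi_{j_m}$ and at most one $\varphi_{j_m}$ is nonzero. Thus $-Q\le\xi\le1$, and the oracle of TP$(\xi)$ is dominated by $Z$. The series converges in $L^1$, so $\mathbb E\xi=0$ and the solution of TP$(\xi)$ is $0$.

On the other hand, $\xi=\xi^{(n)}$ outside $(0,p_{j_n}]$. Run the method on TP$(\xi)$ and TP$(\xi^{(n)})$ with the same seed, evaluating the two functions at the same independent uniform points. The first $\kappa_{j_n}$ answers agree, except with probability at most $\kappa_{j_n}p_{j_n}=1/4$. Since (3.6) applies to $\xi^{(n)}$, we obtain
$$\mathbb P(\hat x^{\kappa_{j_n}}>1/2)\ge1/2\quad\text{on TP}(\xi)\qquad\forall n.$$
This contradicts (c) and proves (3.7).

Finally, put $t_j:=j/p_j$ and $\omega(t):=1+\#\{j:t_j<t\}$. This is a weight that does not depend on $Z$. For $j\ge\mathbb EZ$, Markov's inequality gives $\mathbb P(Z>t_j)\le p_j$. By (3.7), $\mathbb E[Z\mathbf 1_{\{Z>t_j\}}]\le2^{-j}$ for large $j$. Hence
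$$\mathbb E[Z\omega(Z)]=\mathbb EZ+\sum_j\mathbb E[Z\mathbf 1_{\{Z>t_j\}}]<\infty.\qquad\square$$

**Corollary 3.2** *No method converges in probability to the solution of* TP$(\xi)$ *for every integrable $\xi$ with $\mathbb E\xi\ge0$.*

*Proof* Given a weight $\omega$, choose $1\le s_1<s_2<\cdots$ with $\omega(s_j)\ge2^j$. Let $Z$ equal $s_j$ with probability $2^{-j}/s_j$, and $0$ otherwise. Then $\mathbb EZ=1$ and $\mathbb E[Z\omega(Z)]=\infty$. Thus (a) fails for the family of all nonnegative integrable variables, and so does (c). □

The point $x=1$ solves the lower problem of every TP$(\xi)$. The obstruction in Corollary 3.2 therefore comes entirely from having to select the nearest solution.
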